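# Berry–Esseen lower bounds for Markov chain martingales: the spectral gap and the initial distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how far the $n^{-1/4}$ Berry–Esseen bound over hyper-rectangles in $\mathbb R^d$ can be improved for martingales generated from a Markov chain. We assume a constant, well-conditioned conditional covariance and bounded third moments. If the spectral gap is at least $\delta$ and the initial density is bounded in $L^p$, $p>1$, the worst-case error is $n^{-1/2}\delta^{-1/(4p)}$ up to a power of $\log(nd)$, provided that $n\delta$ exceeds a multiple of $\log^3(nd)$. The lower bound comes from an explicit walk on a cycle. Some condition on $n\delta$ is necessary: a stationary chain with gap at least $1/n$ can have error of order $n^{-1/4}$.

## 1 Introduction

This note asks how much the martingale Berry–Esseen bound of Wu, Le, Kuchibhotla and Rinaldo (2026) can be improved when the martingale is driven by a mixing Markov chain. Let $\{s_k\}_{k\ge0}$ be a time-homogeneous chain on $\mathcal S$ with kernel $P$, stationary distribution $\mu$ and initial distribution $\nu$. Given $f:\mathcal S^2\to\mathbb R^d$, put $X_k=f(s_{k-1},s_k)$ and $S_k=X_1+\dots+X_k$. All our results use the following condition.

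**Assumption 1.1.** For every $s\in\mathcal S$,
$$\mathbb E[X_1\mid s_0=s]=0,\qquad \mathbb E[X_1X_1^\top\mid s_0=s]=\Sigma,$$
where $\Sigma$ has unit diagonal and $\alpha I\preceq\Sigma\preceq\beta I$ with $\alpha>0$.

The terminal quadratic variation is then deterministic. For a stationary chain, a constant conditional covariance is the only way for this to happen at every sample size. We study the Kolmogorov distance
$$\Delta_n:=\sup_{\mathcal A\in\mathscr H_d}\big|\mathbb P_\nu(S_n/\sqrt n\in\mathcal A)-\mathbb P(G\in\mathcal A)\big|,$$
where $G\sim\mathcal N(0,\Sigma)$ and $\mathscr H_d$ is the class of closed bounded hyper-rectangles.

In dimension one, constant conditional variances and bounded third moments give the rate $n^{-1/4}$, and Bolthausen (1982) showed that it is attained. His martingale makes rare large jumps when it is near a fixed level shortly before time $n$. It therefore has to know both the time and its own position. For a fixed stationary chain with a spectral gap, by contrast, spectral methods give the rate $n^{-1/2}$ under third moments, with a constant that depends on the chain (Hervé and Pène, 2010; Ferré, Hervé and Ledoux, 2012).

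In high dimensions, bounds of order $n^{-1/4}$ up to logarithms are due to Kojevnikov and Song (2022), Rubtsov et al. (2026) and Wu et al. (2026). Theorem 2.5 of Wu et al. requires only unconditional third moments, and its optimality is shown with Bolthausen's example. Their Theorem 2.6 gives the same power of $n$ for chains with a spectral gap and an initial density in $L^p$, a setting that the example does not address. Su and Sun (2026) have since found worst-case orders for arbitrary covariances. These are nearly $n^{-1/2}$ for bounded increments and $(\log^7d/n)^{1/8}$ under an averaged third moment bound. Their classes involve no mixing condition.

We prove three results for chains satisfying Assumption 1.1 and unconditional third moment bounds.

- With gap at least $\delta\ge1/n$ and an initial density of $L^p$ norm at most $2$, the error can be of order $n^{-1/2}\delta^{-1/(4p)}$ (Theorem 2.2). Thus the integrability of the initial density affects the exponent, however long the chain is run.
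- Under a stationary start, the error can still be $n^{-1/4-o(1)}$ when $n\delta=o(\log n)$ (Theorem 2.3).
- Once $n\delta$ exceeds a multiple of $\log^3(nd)$, the first lower bound is sharp up to logarithms (Theorem 2.4). In this range a stationary chain has error $n^{-1/2}\,\mathrm{polylog}(nd)$, with no dependence on the gap.

**Notation.** We write $\mathbb E_s$, $\mathbb E_\nu$ and $\mathbb E_\mu$ according to how the chain is started. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to complex $L^2(\mu)$ and its operators, and $\Pi g=\mu(g)\mathbf 1$. The letter $Z$ denotes a standard normal variable. Implied constants are universal, except that they may depend on $\alpha,\beta$ in Appendix B.3.

## 2 Problem setting and Results

**Assumption 2.1.** For some $\delta\in(0,1]$, $p\in(1,\infty]$ and $K,B\ge1$,
$$\|P-\Pi\|\le1-\delta,\qquad \Big\|\frac{d\nu}{d\mu}\Big\|_{L^p(\mu)}\le K,\qquad \mathbb E_\mu\|X_1\|_\infty^3\le B,\qquad \max_{k\le n}\mathbb E_\nu\|X_k\|_\infty^3\le B .$$

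Under Assumptions 1.1 and 2.1, Theorem 2.5 of Wu et al. gives $\Delta_n=O(n^{-1/4}\log^2(ed))$ for fixed $B$ and $\alpha$. Our bounds are expressed through
$$R=1+(B^2\delta)^{-1/4},\qquad \Gamma=\min\{R,\;KR^{1/p}\}.$$

### 2.1 Lower bounds for martingales generated from Markov chains

**Theorem 2.2.** Let $n,d\ge1$, $1/n\le\delta\le1$, $p\in(1,\infty]$, $K\ge2$ and $B\ge6$. There are a finite-state chain, a function $f$ and an initial distribution satisfying Assumptions 1.1 and 2.1 with $\Sigma=I$, such that
$$\Delta_n\gtrsim\min\Big\{1,\frac{B\,\Gamma}{\sqrt n}\Big\}.$$

The construction repeats Bolthausen's rare jumps periodically in space, so that the chain needs no clock and only a residue of its position. Fix integers $2\le J\le\ell/4$ and let $Y_k$ be the following walk on $\mathbb Z$:

- from $y\notin\ell\mathbb Z$, it moves to each of $y\pm1$ with probability $1/4$;
- from $y\in\ell\mathbb Z$, it moves to each of $y\pm J$ with probability $1/(4J^2)$;
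- otherwise it stays put.

Set
$$s_k=Y_k \bmod \ell,\qquad X_k=\sqrt2\,(Y_k-Y_{k-1}).\tag{1}$$
The gap is at least of order $\ell^{-2}$, the state $0$ has stationary mass $J/\ell$, and the third moment is of order $1+J^2/\ell$. Since $S_n/\sqrt2\equiv s_n-s_0\pmod\ell$, the heavy state is visible in the law of $S_n$ to the extent that $s_0$ is localized. The $L^p$ constraint limits this localization. The proof is in Appendix B.1.

A stationary start averages this effect away. The next result, proved in Appendix B.2, restores it with a chain that occasionally remembers its last $n$ increments.

**Theorem 2.3.** Let $n,d\ge1$ and $0<\delta\le1/8$. There are a chain and a function $f$ satisfying Assumptions 1.1 and 2.1 with $\nu=\mu$, $\Sigma=I$ and $B=6$, such that
$$\Delta_n\gtrsim e^{-8n\delta}\,n^{-1/4}.$$

### 2.2 A matching upper bound over hyper-rectangles

**Theorem 2.4.** Suppose that Assumptions 1.1 and 2.1 hold. Let $L=\log(3ndK)$ and $1/p+1/q=1$. There is a universal constant $C_0$ such that, if $n\delta\ge C_0\,qL^3$, then
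$$\Delta_n\le C(\alpha,\beta)\,L^8\,\frac{B\,\Gamma}{\sqrt n}.$$

The proof is in Appendix B.3. We record some consequences and limitations.

- Fix $B\ge6$, $K\ge2$, $p$ and $\alpha\le1\le\beta$. Let $\delta=n^{-a}$ with $0\le a<1$, and let $\log(ed)=n^{o(1)}$. Then the worst-case error is
$$n^{-\frac12+\frac a{4p}+o(1)}.$$
Every exponent in $[-1/2,-1/4)$ occurs.
- For $\nu=\mu$ we may take $p=\infty$ and $K=1$, so $\Gamma=1$. With $d$ and $B\ge6$ fixed, the worst stationary error therefore drops from $n^{-1/4-o(1)}$ to $n^{-1/2+o(1)}$ as $n\delta$ passes from $o(\log n)$ to a multiple of $\log^3n$. We do not locate the transition inside this window.
- The chain in Theorem 2.2 does not depend on $n$, so a longer run does not remove the factor $\Gamma$. Discarding the first $O(qL/\delta)$ terms does remove it, since the chain is then within $O(1/n)$ of stationarity in total variation.
- Theorem 2.6 of Wu et al. bounds the third moment at every state and allows a varying conditional covariance. Theorem 2.4 covers its constant-covariance case under a weaker moment condition. Our lower bounds use that weaker condition, which is the one in their Theorem 2.5. We do not treat varying covariances, and we have not optimized the power of $L$.

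## A Preliminary facts

**Theorem A.1** (Fang and Koike, 2021, Lemma 2.3). Let $\mathcal A\in\mathscr H_d$, $\sigma>0$ and $u(x)=\mathbb P(\mathcal N(x,\sigma^2I)\in\mathcal A)$. For $i\ge1$, the entrywise $\ell_1$ norm of $\nabla^iu(x)$ is at most $C_i\sigma^{-i}\log^{i/2}(ed)$.

**Theorem A.2** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1). Let $G$ be Gaussian with unit variances. Moving every face of a hyper-rectangle inward, or every face outward, by $\varepsilon$ changes its probability under $G$ by at most $C\varepsilon\sqrt{\log(ed)}$.

**Theorem A.3** (Chen et al., 2015, Theorem 1). If $G\sim\mathcal N(0,\Sigma)$ has unit variances and $\Sigma\preceq\beta I$, then $\mathbb P(G\in\prod_jI_j)\le\prod_j\mathbb P(G_j\in I_j)^{1/\beta}$ for all intervals $I_j$.

We also use an elementary bound. If $X$ has mean zero and variance one, the inequality $e^x\le1+x+x^2e^{x_+}/2$ gives
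$$\mathbb E\,e^{\theta\min(X,h)}\le\exp\big(\tfrac12\theta^2e^{\theta h}\big),\qquad\theta,h>0.\tag{2}$$

## B Proofs

For both lower bounds it suffices to take $d=1$ with third moments at most $B-1$. Indeed, attach to the state $d-1$ independent signs, redrawn at each step, and use them as the other coordinates. The gap and the norm of the initial density are unchanged, the third moments increase by at most one, and $\Delta_n$ does not decrease.

### B.1 Proof of Theorem 2.2

We first analyze the chain (1) for arbitrary $2\le J\le\ell/4$ and $n\ge18\ell^2$. The increment $X_k$ is a function of $(s_{k-1},s_k)$, with conditional mean zero and variance one. Its conditional third absolute moment is $\sqrt2J$ at state $0$ and $\sqrt2$ elsewhere.

**Step 1: Bound the spectral gap.** The balance equations are solved by
$$\mu(0)=\frac J\ell,\qquad\mu(x)=\frac1\ell\min\Big\{1,\frac xJ,\frac{\ell-x}J\Big\}\quad(1\le x<\ell).$$
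For real $g$, let
$$\mathcal E(g)=\langle g,(I-P)g\rangle=\tfrac12\sum_{x,y}\mu(x)P(x,y)(g(x)-g(y))^2 .$$
We use paths as in Diaconis and Stroock (1991). Each $x\ne0$ is joined to $J$ inside $\{1,\dots,\ell-1\}$ by at most $\ell$ unit steps, through states of mass at least $\mu(x)$. By Cauchy–Schwarz, $\mu(x)(g(x)-g(J))^2\le8\ell\,\mathcal E(g)$. The jump from $0$ to $J$ gives $\mu(0)(g(0)-g(J))^2\le8J^2\mathcal E(g)$. Summing, $\mathrm{Var}_\mu(g)\le9\ell^2\mathcal E(g)$.

The operator $2P-I$ is a Markov kernel preserving $\mu$, hence a contraction. This is equivalent to $\|Pg\|^2\le\|g\|^2-\mathcal E(g)$. Therefore
$$\|P-\Pi\|\le1-\frac1{18\ell^2}.\tag{3}$$

**Step 2: Estimate the time spent at $0$.** The function $\phi(x)=x(\ell-x)$ takes values in $[0,\ell^2/4]$ and satisfies
$$(P-I)\phi=\frac{\ell}{2J}\mathbf 1_{\{0\}}-\frac12 .$$
By optional stopping, for every stopping time $\sigma$ and every set $\mathcal I$ of consecutive times,
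$$\Big|\sum_{i\in\mathcal I}\mathbb P_0(s_i=0,\ i<\sigma)-\frac J\ell\sum_{i\in\mathcal I}\mathbb P_0(i<\sigma)\Big|\le\frac{J\ell}2.\tag{4}$$

**Step 3: Start away from $0$.** Let $Y_0=x\in[\ell/4,3\ell/4]$, and let $\tau$ be the hitting time of $\{0,\ell\}$. Until time $\tau$, $Y$ is a lazy simple random walk. By the hitting time theorem, such a walk first reaches a given point at distance $a$ at time $j$ with probability
$$\frac aj\binom{2j}{j+a}4^{-j}\lesssim aj^{-3/2}e^{-a^2/(2j)}.$$
Hence $\mathbb P_x(\tau=j)\lesssim\ell(j+\ell^2)^{-3/2}$. Now write
$$\mathbb P_x(s_k=0)=\sum_{j\le k}\mathbb P_x(\tau=j)\,\mathbb P_0(s_{k-j}=0)$$
and split the sum into blocks of length $\ell^2$. By (4) with $\sigma=\infty$, the second factors sum to at most $3J\ell/2$ in each block. Thus, for a universal $C_1\ge1$,
$$\mathbb P_x(s_k=0)\le C_1J/\ell\qquad\text{for all }k.\tag{5}$$

For a lower bound, diagonalizing the killed walk gives
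$$\mathbb P_x(\tau=j)=\frac1\ell\sum_{k<\ell,\ k\text{ odd}}\sin\frac{\pi k}\ell\,\sin\frac{\pi kx}\ell\,\cos^{2j-2}\frac{\pi k}{2\ell}.$$
We have $|\sin ku|\le k|\sin u|$, and $e^{u^2/2}\cos u$ decreases on $[0,\pi/2]$. So for $j>\ell^2$, the $k$th term is at most $k^2e^{-(k^2-1)\pi^2/4}$ times the first in absolute value. These ratios sum to less than $1/2$ over $k\ge3$. It follows that $\mathbb P_x(\tau=j)\gtrsim\ell^{-2}$ for $\ell^2<j\le2\ell^2$.

For the walk started at $0$, let $\sigma$ be the first time that $|Y|>2\sqrt n$. Doob's inequality gives $\mathbb P_0(\sigma\le n)\le1/8$. By the strong Markov property, periodicity and (4),
$$\mathbb P_x\big(Y_n\in\ell\mathbb Z,\ |Y_n|\le\ell+2\sqrt n\big)\gtrsim\ell^{-2}\sum_{i=n-2\ell^2}^{n-\ell^2-1}\mathbb P_0(s_i=0,\ i<\sigma)\ge\frac{3J}{8\ell}.$$
At most $5\sqrt n/\ell$ sites are involved. Hence there is a universal $c_2\in(0,1]$ with the following property: for every law of $Y_0$ on $[\ell/4,3\ell/4]$, some site $y$ satisfies $\mathbb P(Y_n=y)\ge2c_2J/\sqrt n$.

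Let $\nu_0$ be uniform on $\lceil c_2J\rceil$ consecutive states in this range. On $\{Y_n=y\}$, the sum $S_n=\sqrt2(y-Y_0)$ lies in a fixed closed interval $I$ of length at most $\sqrt2c_2J$. Therefore
$$\mathbb P_{\nu_0}(S_n\in I)-\mathbb P(\sqrt nZ\in I)\ge c_2J/\sqrt n.\tag{6}$$

**Step 4: Choose the parameters.** Take $\ell=\lfloor(18\delta)^{-1/2}\rfloor$ and $J=\lfloor c_1\sqrt{B\ell}\rfloor$, where $\sqrt2C_1c_1^2=1/2$. If $R$ exceeds a large universal constant $R_0$, then
$$2\le J\le\ell/4,\qquad J\asymp BR,\qquad \ell/J\asymp R .$$
Also $n\ge18\ell^2$, and the gap is at least $\delta$ by (3). By (5), under any mixture of $\mu$ and $\nu_0$,
$$\mathbb E|X_k|^3\le\sqrt2(1+C_1J^2/\ell)\le B-1\qquad\text{for all }k.$$

We have $\|d\nu_0/d\mu\|_{L^p(\mu)}\le C_2R^{1-1/p}$ for a universal $C_2$. Put
$$\omega=\min\Big\{1,\frac K{2C_2R^{1-1/p}}\Big\},\qquad\nu_1=(1-\omega)\mu+\omega\nu_0 .$$
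Then $\|d\nu_1/d\mu\|_{L^p(\mu)}\le1+K/2\le K$, so both $\mu$ and $\nu_1$ are admissible. The left side of (6) is affine in the initial law. Hence one of $\mu$ and $\nu_1$ has
$$\Delta_n\ge\frac{\omega c_2J}{2\sqrt n}\asymp\frac{B\Gamma}{\sqrt n}.$$

If $R\le R_0$, take instead i.i.d. increments equal to each of $\pm(B-1)$ with probability $1/(2(B-1)^2)$, and to $0$ otherwise. The gap is one. Since $S_n\in(B-1)\mathbb Z$, Chebyshev's inequality shows that $S_n$ has an atom of mass $\gtrsim\min\{1,B/\sqrt n\}$. ∎

### B.2 Proof of Theorem 2.3

**Step 1: Construct the chain.** Let $\varepsilon=n^{1/4}$ and $\psi(x)=e^{-x^2/(2\varepsilon^2)}$. Let $\eta\le1/2$ be a small universal constant. Let $\gamma_0=\mathcal N(0,1)$, and let $\gamma_1$ be the law of $\varepsilon(N-N')$, where $N,N'$ are independent Poisson variables with mean $1/(2\varepsilon^2)$.

The law $\gamma_1$ has mean zero, variance one and fourth moment $\varepsilon^2+3$, so its third absolute moment is at most $2\varepsilon$. The difference of the two characteristic functions is
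$$D(\xi)=e^{-(1-\cos\varepsilon\xi)/\varepsilon^2}-e^{-\xi^2/2}.$$
It satisfies $0\le D(\xi)\le\varepsilon^2\xi^4$ everywhere, and $D(\xi)\gtrsim\varepsilon^2\xi^4$ for $|\xi|\le1/\varepsilon$.

A state is a nonempty list of at most $n$ real numbers. Set $\theta(s)=\eta\,\psi(\text{sum of }s)$ if $s$ has length $n$, and $\theta(s)=0$ otherwise. A transition from $s$ has two parts.

1. Draw $x$ from $(1-\theta(s))\gamma_0+\theta(s)\gamma_1$.
2. Toss an independent coin. With probability $4\delta$, reset the list to $(x)$. Otherwise append $x$, deleting the oldest entry if the length exceeds $n$.

Let $f(s,s')$ be the last entry of $s'$. Assumption 1.1 holds.

Regarding $\gamma_0$ as a law on lists of length one, we can write $P=2\delta\gamma_0+(1-2\delta)P'$ for a kernel $P'$. So there is a unique stationary law $\mu$, and $\mu\ge(1-2\delta)\mu P'$. For real $g$ with $\mu(g)=0$,
$$\|Pg\|^2=(1-2\delta)^2\,\mathrm{Var}_\mu(P'g)\le(1-2\delta)^2\mu P'(g^2)\le(1-2\delta)\|g\|^2 .$$
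The gap is thus at least $\delta$.

Take a two-sided stationary version, and extend $S_k$ to negative $k$ with $S_0=0$. Then
$$\theta(s_k)=\eta I_k\,\psi(S_k-S_{k-n}),$$
where the indicator $I_k$ of a full list depends only on the coins and has mean $(1-4\delta)^{n-1}\ge e^{-8n\delta}$.

**Step 2: Compare with a Gaussian at scale $\varepsilon$.** For $\phi(x)=\int e^{i\xi x}\hat\phi(\xi)\,d\xi$, define
$$\|\phi\|_*=\sup_\xi\varepsilon^{-1}e^{\varepsilon^2\xi^2/8}|\hat\phi(\xi)|,\qquad \widehat{\mathcal D_r\phi}(\xi)=\hat\phi(\xi)D(\xi)e^{-r\xi^2/2}.$$
Let $\mathscr G$ be generated by the states up to time $0$ and all the coins. Lindeberg's swapping gives
$$\mathbb E[\phi(S_k)\mid\mathscr G]-\mathbb E\phi(\sqrt kZ)=\sum_{j=0}^{k-1}\mathbb E\big[\theta(s_j)\,\mathcal D_{k-1-j}\phi(S_j)\mid\mathscr G\big].\tag{7}$$

Put $a_k=\varepsilon(k+\varepsilon^2)^{-1/2}$ and $b_r=\varepsilon^3(r+\varepsilon^2)^{-5/2}$. Then $\sup|\mathcal D_r\phi|\lesssim b_r\|\phi\|_*$, and splitting the sum at $j=k/2$ shows that
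$$\sum_{j<k}a_jb_{k-1-j}\lesssim a_k.\tag{8}$$

For $j\le n$, the variable $S_{j-n}$ is $\mathscr G$-measurable. Also $\|\psi(\cdot-y)\|_*\le1$ and $\mathbb E\psi(\sqrt kZ-y)\le a_k$. For small $\eta$, induction on $k$ using (7) and (8) therefore gives
$$\sup_y\mathbb E[\psi(S_k-y)\mid\mathscr G]\le2a_k,\qquad 0\le k\le n .$$
Substituting this back into (7) yields
$$\big|\mathbb E[\phi(S_k)\mid\mathscr G]-\mathbb E\phi(\sqrt kZ)\big|\lesssim\eta\,a_k\|\phi\|_*,\qquad0\le k\le n.\tag{9}$$
The same holds from any other time origin. Moreover $\mathbb E\theta(s_n)\le2\eta a_n$ and $\varepsilon a_n\le1$, so $\mathbb E_\mu|X_1|^3\le2+4\eta\varepsilon a_n\le4$.

**Step 3: Evaluate the first-order term.** Apply (7) with $\phi=\psi$ and $k=n$, and take expectations. With $r=n-1-j$ and $g_r=\mathcal D_r\psi$, the $j$th term is
$$\eta\,\mathbb E\big[I_j\,\psi(S_j-S_{j-n})\,g_r(S_j)\big].$$
Here $\hat\psi(\xi)=(2\pi)^{-1/2}\varepsilon e^{-\varepsilon^2\xi^2/2}$ and $0\le\hat g_r(\zeta)\le\varepsilon^3\zeta^4e^{-(r+\varepsilon^2)\zeta^2/2}$.

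Since $(\xi-\zeta)^2/2+\zeta^2/4\ge\xi^2/6$, convolving the transforms gives $\|\psi(\cdot-y)g_r\|_*\lesssim b_r$ for every $y$. By (9),
$$\mathbb E[\psi(S_j-S_{j-n})g_r(S_j)\mid\mathscr G]=\Theta_j(S_{j-n})+O(\eta a_jb_r),$$
where $\Theta_j(y)=\mathbb E[\psi(\sqrt jZ-y)g_r(\sqrt jZ)]$. This function is even, and
$$\hat\Theta_j(\xi)=\hat\psi(\xi)\int\hat g_r(\zeta)e^{-j(\xi-\zeta)^2/2}\,d\zeta\ \ge0 .$$

We have $\int\hat g_r\lesssim b_r$ and $\sup\hat g_r\lesssim b_r\sqrt{r+\varepsilon^2}$. Consequently
$$a_{r+1}\|\Theta_j\|_*\lesssim b_r\min\{1,\varepsilon/\sqrt j\}\lesssim a_jb_r .$$
Now $-S_{j-n}$ is a sum of $r+1\le n$ consecutive increments. A second use of (9), from the origin $j-n$, shows that the $j$th term equals
$$\eta(1-4\delta)^{n-1}\big(M_j+O(\eta a_jb_r)\big),$$
where
$$M_j=\iint\hat\psi(\xi)\,\hat g_r(\zeta)\,e^{-j(\xi-\zeta)^2/2-(r+1)\xi^2/2}\,d\zeta\,d\xi .$$

Every $M_j$ is nonnegative. If $r\le\varepsilon^2$, the integrand is $\gtrsim1$ on the region $1/(2\varepsilon)\le\zeta\le1/\varepsilon$, $|\xi-\zeta|\le n^{-1/2}$. Hence $M_j\gtrsim1/(\varepsilon\sqrt n)$ for at least $\varepsilon^2$ values of $j$. Summing and using (8),
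$$\mathbb E\psi(S_n)-\mathbb E\psi(\sqrt nZ)\ge\eta(1-4\delta)^{n-1}(c-C\eta)\frac{\varepsilon}{\sqrt n}.$$
The function $\psi$ is a mixture of indicators of intervals, so the left side is at most $\Delta_n$. Choosing $\eta\le c/(2C)$ completes the proof. ∎

### B.3 Proof of Theorem 2.4

Following Kuchibhotla and Rinaldo (2020) and Lopes (2022), we localize the Lindeberg remainder near the faces of the hyper-rectangle. The main task is to show that states with large jumps seldom occur while the sum is near a face.

Let $m$ be the power of two in $(n/(8L^2),\,n/(4L^2)]$, and set
$$b=\sqrt{n/L},\qquad h=b/L,\qquad T=\lceil2/\delta\rceil,\qquad w=d\nu/d\mu .$$
By hypothesis, $\delta m\ge C_0qL/8$.

The following three lemmas are proved in Appendix C. Each concerns a single coordinate, so $X_k$ and $S_k$ are scalar in their statements. They use Nagaev's Fourier operators
$$P_\xi g(s)=\mathbb E_s[e^{i\xi X_1}g(s_1)],$$
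which satisfy $|P_\xi g|\le P|g|$ and are contractions of $L^2(\mu)$.

**Lemma B.1.** Let $1\le r\le n$ and $J\ge1$. Let $\rho:\mathcal S\to[0,1]$ satisfy $\mu(\rho)\le2B/J$. Then
$$J\int_{|\xi|\le1/J}\Big(\|P_\xi^r\mathbf 1-e^{-r\xi^2/2}\mathbf 1\|^2+\|P_\xi^r\rho\|^2\Big)d\xi\lesssim\frac{BL}{\sqrt r}.$$

**Lemma B.2.** Let $J\ge1$ and $v:\mathcal S\to[0,e^{qL}]$. Put $H(v)=1$ if $v=\mathbf 1$, and $H(v)=R\,(\mu(v)+1/n)$ otherwise. There are nonnegative functions $\psi_1,\psi_2$ on $[-1/J,1/J]$ such that
$$\|(P_\xi^m)^*v\|\le H(v)\big(\psi_1(\xi)+\psi_2(\xi)\big),\qquad\int\psi_1\lesssim\frac L{\sqrt m},\qquad J\int\psi_2^2\lesssim\frac{BL}{\sqrt m}.$$

**Lemma B.3.** Let $N\le n$, $0<y\le2\sqrt{nL}$ and $E=\{S_N\ge y,\ \max_{i\le N}|X_i|\le h\}$. The operator $Mg(s)=\mathbb E_s[\mathbf 1_E\,g(s_N)]$ satisfies $\|M\|\lesssim e^{-y^2/(2n)}$.

**Step 1: Remove an exceptional event.** Let $\mathcal G_k$ be the event that
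$$w(s_0)\le e^{qL},\qquad\max_{i\le k}\|X_i\|_\infty\le h,\qquad\max_{m\le i\le k}\|S_i-S_{i-m}\|_\infty\le5b .$$
These events decrease in $k$. By Markov's inequality, the first condition fails with probability at most $1/n$, and the second with probability at most $nB/h^3$. By (2) with $\theta=1/h$, the probability that the second holds and the third fails is at most $2nd\,e^{-4L}$. Thus
$$\mathbb P_\nu(\mathcal G_n^c)\lesssim BL^{9/2}/\sqrt n.\tag{10}$$

**Step 2: Estimate the contribution of one face.** Let $n-m\le k\le n$, $1\le J\le7b$ and $t\in\mathbb R$, and let $\rho$ be as in Lemma B.1. We claim that, for each coordinate $j$,
$$\mathbb E_\nu\big[\mathbf 1_{\mathcal G_k}\,\rho(s_k)\,\mathbf 1\{|S_{kj}-t|\le J\}\big]\lesssim\big(e^{-t^2/(2n)}+e^{-2L}\big)\frac{\Gamma BL^2}{\sqrt n}.\tag{11}$$

We drop the index $j$ and assume $t\ge0$, changing the sign of the coordinate if necessary. Put $N=k-2m$ and $y=\min\{t-17b,\,2\sqrt{nL}\}$. If $y>0$, let $E$ and $M$ be as in Lemma B.3. If $y\le0$, let $E$ be the sure event and $M=P^N$. Since $b\sqrt{nL}=n$, in both cases
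$$\|M\|\lesssim e^{-t^2/(2n)}+e^{-2L}.$$
On the event in (11), the increments $X_{m+1},\dots,X_{k-m}$ satisfy the condition defining $E$. Denote this shifted event by $E'$, and put
$$\Psi(v)=\mathbb E_\mu\big[v(s_0)\,\mathbf 1_{E'}\,\rho(s_k)\,\mathbf 1\{|S_k-t|\le J\}\big].$$

As in Esseen's concentration inequality, we use the Fejér majorant
$$\mathbf 1\{|x|\le J\}\le2J\int(1-J|\xi|)_+\,e^{i\xi x}\,d\xi .$$
The operator $M_\xi g(s)=\mathbb E_s[\mathbf 1_Ee^{i\xi S_N}g(s_N)]$ has norm at most $\|M\|$. By the Markov property,
$$\Psi(v)\le2J\int_{|\xi|\le1/J}\big|\langle P_\xi^mM_\xi P_\xi^m\rho,v\rangle\big|\,d\xi\le2J\|M\|\int_{|\xi|\le1/J}\|(P_\xi^m)^*v\|\,\|P_\xi^m\rho\|\,d\xi .$$
Insert Lemma B.2. For the $\psi_1$ term, use $\|P_\xi^m\rho\|\le\mu(\rho)+e^{-\delta m}\lesssim B/J$. For the $\psi_2$ term, use Cauchy–Schwarz and Lemma B.1. This gives
$$\Psi(v)\lesssim H(v)\,\|M\|\,BL/\sqrt m .$$

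For any $\Lambda\ge0$, we have $w\mathbf 1\{w\le e^{qL}\}\le\Lambda+w\mathbf 1\{\Lambda<w\le e^{qL}\}$. Since $\Psi$ is linear and monotone, and $R/n\le2$, the left side of (11) is
$$\lesssim\big(\Lambda+R\,\nu(w>\Lambda)+1\big)\,\|M\|\,BL^2/\sqrt n .$$
The choice $\Lambda=0$ makes the bracket at most $2R$. The choice $\Lambda=KR^{1/p}$ makes it at most $3KR^{1/p}$, because $\nu(w>\Lambda)\le K^p\Lambda^{1-p}$ for finite $p$, and $\nu(w>K)=0$ for $p=\infty$. This proves (11).

**Step 3: Localize the Taylor remainder.** Fix $\mathcal A=\prod_jI_j$. A *face* is a pair $(j,t)$ with $t$ an endpoint of $I_j$. For $r\ge1$, let $u_r(x)=\mathbb P(x+\sqrt rG\in\mathcal A)$. Let $\mathcal R_r(x,z)$ be $u_r(x+z)$ minus its second-order Taylor polynomial at $x$.

Since $\Sigma\succeq\alpha I$, Theorem A.1 gives $\|\nabla^iu_r\|_1\lesssim(L/r)^{i/2}$ for $i=2,3$. Hence
$$|\mathcal R_r(x,z)|\lesssim\min\big\{(L/r)^{3/2}\|z\|_\infty^3,\ (L/r)\|z\|_\infty^2\big\}.\tag{12}$$

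Let $\varepsilon_r=5\sqrt{rL}$. If $x_j$ is farther than $\varepsilon_r$ from both endpoints of $I_j$, then
$$|\partial_{ijl}u_r(x)|\lesssim e^{-6L}\qquad\text{for all }i,l.$$
To see this, differentiate the Gaussian density to write the derivative as $\mathbb E[\mathbf 1_{\mathcal A}(x+\sqrt rG)\,W]$, where $\mathbb EW^2\lesssim1$. If $x_j\notin I_j$, the indicator vanishes unless $|G_j|\ge5\sqrt L$, and Cauchy–Schwarz applies. If $x_j\in I_j$, first subtract the indicator of the set obtained by dropping the $j$th constraint. Its Gaussian smoothing does not depend on $x_j$, and the difference again vanishes unless $|G_j|\ge5\sqrt L$.

Now let $r\le m$ and $\|z\|_\infty\le h$. The integral form of the remainder and the bound $|z_iz_jz_l|\le(|z_i|^3+|z_j|^3+|z_l|^3)/3$ give
$$|\mathcal R_r(x,z)|\lesssim n^{-2}+(L/r)^{3/2}\sum_{(j,t)}|z_j|^3\int_0^1\mathbf 1\{|x_j+\vartheta z_j-t|\le\varepsilon_r\}\,d\vartheta .$$
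Let $J$ be the least power of two with $J\ge|z_j|+\varepsilon_r$, so that $1\le J\le7b$. The integral vanishes unless $|x_j-t|\le J$, and it is at most $\min\{1,2\varepsilon_r/|z_j|\}\le6\varepsilon_r/J$.

Define $\chi_J(a)=J^{-1}|a|^3\mathbf 1\{|a|\le J\}$. Using the second bound in (12) when $\|z\|_\infty>h$, we obtain for all $z$
$$|\mathcal R_r(x,z)|\lesssim\frac1{n^2}+\frac{L\|z\|_\infty^3}{rh}+\frac{L^2}r\sum_{(j,t)}\sum_J\chi_J(z_j)\,\mathbf 1\{|x_j-t|\le J\},\tag{13}$$
where $J$ runs over the $O(L)$ powers of two in $[1,7b]$.

**Step 4: Apply Lindeberg's swapping.** Take $G$ independent of the chain, and let $\kappa_j=\mathbb P(\sqrt{n+1}\,G_j\notin I_j)$. Suppose first that $\sum_j\kappa_j\le\beta L+1$. For a face $(j,t)$ we have $\kappa_j\ge\mathbb P(Z>|t|/\sqrt n)$, so Mills' inequality gives $e^{-t^2/(2n)}\lesssim\sqrt L\,\kappa_j+e^{-2L}$. Therefore
$$\sum_{(j,t)}\big(e^{-t^2/(2n)}+e^{-2L}\big)\lesssim L^{3/2}.\tag{14}$$

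Put $U_k=u_{n+1-k}(S_k)$. By Assumption 1.1, with $r=n-k$,
$$\mathbb E[U_{k+1}-U_k\mid s_0,\dots,s_k]=\mathbb E[\mathcal R_r(S_k,X_{k+1})-\mathcal R_r(S_k,G)\mid s_0,\dots,s_k].$$
We split $\mathbb EU_n-U_0$ into three parts.

First, by (12) and $\mathbb E\|G\|_\infty^3\lesssim L^{3/2}$, the steps with $r>m$ contribute $\lesssim BL^4/\sqrt n$.

Second, the sum $\sum_{k=n-m}^{n-1}\mathbf 1_{\mathcal G_k^c}(U_{k+1}-U_k)$ telescopes, so its absolute value is at most $\mathbf 1_{\mathcal G_n^c}$. Its expectation is controlled by (10).

Third, on $\mathcal G_k$ with $r\le m$, we use (13). Its first two terms contribute $\lesssim BL^5/\sqrt n$ in total. For its last term, apply (11) with
$$\rho(s)=\tfrac12\mathbb E_s\big[\chi_J(X_{1j})+\chi_J(G_j)\big].$$
This function is at most one because $\chi_J(a)\le a^2$, and it satisfies $\mu(\rho)\le2B/J$. The sums over $r$ and $J$ each cost a factor $L$, and the sum over faces is bounded by (14). Altogether,
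$$\big|\mathbb P_\nu(S_n+G\in\mathcal A)-\mathbb P(\sqrt{n+1}\,G\in\mathcal A)\big|\lesssim L^{15/2}\,\Gamma B/\sqrt n.\tag{15}$$

**Step 5: Complete the proof.** If $\sum_j\kappa_j>\beta L+1$, keep only a set of coordinates on which this sum lies in $[\beta L,\beta L+1]$. By Theorem A.3, the resulting hyper-rectangle has Gaussian probability at most $e^{-L}$. Steps 1–4 apply to this subvector with the same $L$. Both probabilities in (15) are therefore at most a constant times its right side. So (15) holds for every $\mathcal A$.

Finally, $\|G\|_\infty\le2\sqrt L$ with probability at least $1-1/n$. Apply (15) to $\mathcal A$ with its faces moved outward or inward by $2\sqrt L$. Write $\sqrt{n+1}\,G$ in law as $\sqrt n\,G'+G$, with $G'$ an independent copy of $G$. By Theorem A.2, removing $G$ from both sides costs $O(L/\sqrt n)$. ∎

## C Proofs of supporting lemmas

### C.1 Proof of Lemma B.1

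Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For a starting state $s$, define
$$F_\sigma(x)=\mathbb E_s\,\varphi_\sigma(x-S_r),\qquad e_\sigma(s)=\int\big|F_\sigma-\varphi_{\sqrt{r+\sigma^2}}\big| .$$
Lindeberg's swapping with bounded test functions gives
$$e_\sigma(s)\lesssim\sum_{k\le r}(r-k+\sigma^2)^{-3/2}\,\mathbb E_s|X_k|^3 .$$
Hence $\mu(e_\sigma)\lesssim B/\sigma$ for $\sigma\ge1$. We turn these $L^1$ bounds into an $L^2$ bound by showing that a tall peak of $F_J$ remains visible at a coarser scale.

For $i\ge0$, let $O_i=\{F_J>3\cdot2^i/\sqrt r\}$ and $\sigma=2^iJ$. Let $O_i^+$ be the $\sigma$-neighborhood of $O_i$. For $|y|\le\sigma$,
$$\varphi_{2\sigma}(x+y)\ge\tfrac12e^{-1/4}\varphi_\sigma(x)\ge\tfrac12e^{-1/4}2^{-i}\varphi_J(x).$$
So on $O_i^+$ we have $F_{2\sigma}\ge r^{-1/2}\ge2\varphi_{\sqrt{r+4\sigma^2}}$, which implies $\int_{O_i^+}F_{2\sigma}\le2e_{2\sigma}(s)$.

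On the other hand, $F_{2\sigma}$ is the convolution of $F_J$ with a Gaussian law that gives mass at least $1/3$ to $[-\sigma,\sigma]$. Thus $\int_{O_i}F_J\le6e_{2\sigma}(s)$.

Since $F_J\le1/J$, the set $O_i$ is empty once $2^i>\sqrt r$. Summing over the layers $O_i\setminus O_{i+1}$,
$$V(s):=\int_{O_0}F_J^2\lesssim r^{-1/2}\sum_{1\le2^i\le\sqrt r}2^ie_{2^{i+1}J}(s),\qquad\text{so}\qquad\mu(V)\lesssim\frac{BL}{J\sqrt r}.$$

The function $F^\rho(x)=\mathbb E_s[\rho(s_r)\varphi_J(x-S_r)]$ lies between $0$ and $F_J$. Splitting the line into $O_0$ and its complement gives
$$\int\big(F_J-\varphi_{\sqrt{r+J^2}}\big)^2\le\frac{3e_J(s)}{\sqrt r}+V(s),\qquad\int(F^\rho)^2\le\frac{3P^r\rho(s)}{\sqrt r}+V(s).$$
Integrate over $s\sim\mu$ and apply Plancherel's theorem, noting that $e^{-J^2\xi^2}\ge e^{-1}$ for $|\xi|\le1/J$. ∎

### C.2 Proof of Lemma B.2 for $v=\mathbf 1$

The time-reversed increments need not be martingale differences, so Lemma B.1 does not apply to the adjoint. We use the spectral gap to transfer it. Write $A=P_\xi$.

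**Step 1: Show that $A$ contracts areas.** Put $\|u\wedge u'\|^2=\|u\|^2\|u'\|^2-|\langle u,u'\rangle|^2$. We claim that
$$\|Au\wedge Au'\|\le e^{-\delta/72}\|u\wedge u'\|.\tag{16}$$
The ratio of the two areas depends only on the span of $u,u'$, so we may take them orthonormal.

Their span contains a unit vector $g$ with $\mu(|g|)^2\le35/36$. Otherwise every unit vector $g$ in the span would satisfy
$$\big\||g|^2-1\big\|_{L^1}\le\big\||g|-1\big\|\,\big\||g|+1\big\|=2\sqrt{1-\mu(|g|)^2}<\tfrac13 .$$
With $g_k=(u+i^ku')/\sqrt2$, the polarization identity $u\overline{u'}=\frac12\sum_{k=0}^3i^k(|g_k|^2-1)$ would then give $\mu(|uu'|)<2/3$. This contradicts
$$\mu(|uu'|)\ge\mu\big(\min\{|u|^2,|u'|^2\}\big)=1-\tfrac12\big\||u|^2-|u'|^2\big\|_{L^1}>\tfrac23 .$$

For such a vector $g$,
$$\|Ag\|^2\le\big\|P|g|\big\|^2\le\mu(|g|)^2+(1-\delta)^2\big(1-\mu(|g|)^2\big)\le1-\delta/36 .$$
Completing $g$ to an orthonormal basis of the span proves (16).

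**Step 2: Show that norms decay slowly after time $m$.** Let $\|g\|=1$, $x_j=A^jg$ and $k=m/2$. We claim that
$$\|x_m\|^2-\|x_{m+r}\|^2\le3r/m,\qquad1\le r\le m.\tag{17}$$
This is clear if $\|x_k\|\le n^{-2}$, so suppose otherwise.

For large $C_0$, (16) gives $\|x_k\wedge x_{k+1}\|\le n^{-4}$. Projecting $x_{k+1}$ on $x_k$, we find $z\in\mathbb C$ with $|z|\le1$ and $\|Ax_k-zx_k\|\le n^{-2}$. Iterating gives $\|x_{k+j}-z^jx_k\|\le1/n$ for $j\le n$. The left side of (17) is therefore at most
$$|z|^m(1-|z|^{2r})+4/n\le2r/m+4/n\le3r/m .$$

**Step 3: Pass to the adjoint.** For $0\le r<r'\le m$, let $Q=A^{r'-r}$. The form $\langle(I-Q^*Q)\cdot,\cdot\rangle$ is nonnegative. Cauchy–Schwarz for this form and (17) give
$$\big|\langle x_{m+r},A^r\mathbf 1\rangle-\langle x_{m+r'},A^{r'}\mathbf 1\rangle\big|\le\big(\|x_{m+r}\|^2-\|x_{m+r'}\|^2\big)^{1/2}\|A^r\mathbf 1\|\le\sqrt{3r'/m}\,\|A^r\mathbf 1\| .$$
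Telescope along $0,1,2,4,\dots,m$, bound the last inner product by $\|A^m\mathbf 1\|$, and take the supremum over $g$. We obtain
$$\|(A^m)^*\mathbf 1\|\lesssim m^{-1/2}+\sum_{r\in\{1,2,4,\dots,m\}}\sqrt{r/m}\,\|A^r\mathbf 1\| .$$
We may thus take
$$\psi_1=Cm^{-1/2}\Big(1+\sum_r\sqrt r\,e^{-r\xi^2/2}\Big),\qquad\psi_2=C\sum_r\sqrt{r/m}\,\|P_\xi^r\mathbf 1-e^{-r\xi^2/2}\mathbf 1\| .$$
Each of the $O(L)$ terms of $\psi_1$ has integral $O(m^{-1/2})$. By Minkowski's inequality and Lemma B.1,
$$\Big(J\int\psi_2^2\Big)^{1/2}\lesssim\sqrt{BL/m}\,\sum_rr^{1/4}\lesssim\sqrt{BL}\,m^{-1/4}.\qquad∎$$

### C.3 Proof of Lemma B.2 for general $v$

Suppose that an operator $Q$ equals $\Pi+W$ with $\|W\|\le1/2$. The identity $Q^N=W^N+\sum_{j<N}Q^{N-1-j}\Pi W^j$ then gives
$$\|Q^N\|\le2^{-N}+\sum_{j=0}^{N-1}2^{-j}\|Q^{N-1-j}\mathbf 1\|.\tag{18}$$

We have $\|P^T-\Pi\|\le1/4$. Conditional Cauchy–Schwarz and $\mathbb E_sS_T^2=T$ give $\|P_\xi^T-P^T\|\le|\xi|\sqrt T$. Hence (18) applies to $Q=P_\xi^T$ whenever $|\xi|\le1/J_0$, where $J_0=4\sqrt T$.

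Take $N=\lfloor m/(2T)\rfloor$. For large $C_0$, the terms with $j\le N/4$ satisfy $T(N-1-j)\ge m/4$, and all the other terms sum to at most $1/n$. Thus
$$\|P_\xi^{m/2}\|\le2\|P_\xi^{m/4}\mathbf 1\|+1/n .$$
Also,
$$\|(P_\xi^{m/2})^*v\|\le\|(P^{m/2})^*v\|\le\mu(v)+e^{qL-\delta m/2}\le\mu(v)+1/n .$$
Therefore $F(\xi):=\|(P_\xi^m)^*v\|/(\mu(v)+1/n)$ satisfies
$$F(\xi)\le\big(2e^{-m\xi^2/8}+1/n\big)+2\|P_\xi^{m/4}\mathbf 1-e^{-m\xi^2/8}\mathbf 1\|,\qquad|\xi|\le1/J_0.\tag{19}$$
If $J\ge J_0$, take these two terms as $\psi_1$ and $\psi_2$, and use Lemma B.1 and $R\ge1$.

For $J<J_0$, we use Wiener's argument for positive definite functions. We have
$$(P_\xi^m)^*v(s)=\mathbb E_\mu[e^{-i\xi S_m}v(s_0)\mid s_m=s].$$
Since $v\ge0$, the function $F^2$ is the Fourier transform of a finite positive measure. The tent function has a nonnegative Fourier transform, so
$$\int F^2(\xi)\,(1-J_0|\xi-\xi'|)_+\,d\xi$$
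is largest at $\xi'=0$. Covering $[-1/J,1/J]$ with $O(J_0/J)$ such tents, and then using (19) and Lemma B.1, we get
$$J\int_{|\xi|\le1/J}F^2\lesssim J_0\int_{|\xi|\le1/J_0}F^2\lesssim\frac{J_0+BL}{\sqrt m}\lesssim\frac{R^2BL}{\sqrt m}.$$
The last step uses $J_0\lesssim\delta^{-1/2}\le BR^2$. Take $\psi_1=0$ and $\psi_2=F/R$. ∎

### C.4 Proof of Lemma B.3

Let $\theta=y/n$ and $\zeta=\theta^2e^{\theta h}/2$. Since $\theta h\le2/L$ and $y^2\le4nL$, we have $n\zeta\le y^2/(2n)+C$. Define
$$V_k=\exp\Big(\theta\sum_{i\le k}\min(X_i,h)-k\zeta\Big),\qquad Qg(s)=\mathbb E_s[V_1\,g(s_1)].$$
By (2), $Q^k\mathbf 1\le\mathbf 1$ for all $k$.

For $k\le T$, inequality (2) gives $\mathbb E_sV_k^2\le e^{CT\theta^2}$. Since $\mathbb E_s\min(X_1,h)\ge-1/h$, Jensen's inequality gives $\mathbb E_sV_k\ge e^{-T(\theta/h+\zeta)}$. Both exponents are $O(L^2/(n\delta))$. For large $C_0$, it follows that $\mathbb E_s(V_k-1)^2\le1/16$. By conditional Cauchy–Schwarz, $\|Q^k-P^k\|\le1/4$ for $k\le T$.

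Thus (18) applies to $Q^T$ and shows that all its powers have norm at most $2$. Consequently $\|Q^N\|\le5/2$.

On $E$ we have $V_N\ge e^{\theta y-n\zeta}\gtrsim e^{y^2/(2n)}$. Hence $|Mg|\lesssim e^{-y^2/(2n)}Q^N|g|$, which proves the lemma. ∎
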